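# Which Distributions Make DFA Learnable from Simple Examples? A Dichotomy Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitt asked whether DFA can be learned under the uniform distribution or some other simple distribution. Existing answers treat particular distributions. We give a general criterion for distributions that do not depend on the target. Call a string *simple* if it is assembled from a bounded number of pieces that occur frequently in random examples. We prove that if every small DFA of noticeable probability accepts a simple string, then DFA are learnable in polynomial time, with NFA hypotheses, from random examples together with the labeled simple strings. We prove the converse for every distribution and every efficiently evaluable hypothesis, assuming that random local functions give pseudorandom generators of arbitrary polynomial stretch against circuits. For distributions closed under splicing, the same criterion decides learnability from random examples alone. Under the same assumption, a hidden Markov or context-free source of polynomial size permits efficient learning only if rote memorization suffices. Finally, an efficiently computable substitute for the universal distribution makes DFA learnable if E requires exponential-size circuits. Given the generators, such a substitute exists only if E requires exponential-size branching programs.

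**Keywords:** DFA inference, PAC learning, simple examples, helpful distributions, hitting sets

## 1. Introduction

The difficulty of learning a DFA depends on where the examples come from. Gold (1978) and Oncina and García (1992) showed that a well chosen sample identifies the target in polynomial time. Angluin (1987) showed that a learner can obtain what it needs by asking queries. In contrast, Kearns and Valiant (1989) constructed distributions under which learning from random examples would break RSA. Pitt (1989) asked whether the uniform distribution, or another known simple distribution, avoids this difficulty.

Parekh and Honavar (2001) gave two positive answers, building on Li and Vitányi (1991) and Denis, D'Halluin and Gilleron (1996). DFA of logarithmic Kolmogorov complexity are learnable under the universal distribution **m**. All DFA are learnable when **m** is conditioned on a description of the target. Neither distribution is computable, and the second allows collusion, since an example may encode the target. The authors asked whether an efficient approximation of **m** would suffice, called for a systematic characterization of helpful distributions, and asked which natural environments supply simple examples.

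Daniely and Vardi (2021) answered Pitt's question negatively for the uniform distribution, assuming local pseudorandom generators. Cheng (2026) gives a positive result for random automata, whereas our targets are arbitrary. The closest precedent for a classification of distributions is due to Kharitonov (1993). Under cryptographic assumptions, he extended the hardness of learning Boolean formulas to all nontrivial distributions. His hard concepts resist membership queries, so the method does not apply to DFA. As we shall see, the answer for DFA is also different.

We say that a distribution has *simple witnesses* if every small DFA of noticeable probability accepts a string made of a few frequent pieces. Our main result, Corollary 1, is that this property is sufficient for learning from random and simple examples and, under Assumption 1 below, necessary.

The statement is shortest for distributions closed under splicing, which include the product distributions and **m**. For these it concerns ordinary PAC learning:

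> Under Assumption 1, DFA are learnable in polynomial time if and only if every small DFA that accepts with inverse polynomial probability accepts some *single string* of inverse polynomial probability.

The distribution is fixed before the target is chosen, so collusion is impossible. Learners may output hypotheses other than DFA. Some assumption is unavoidable, because DFA are learnable under every distribution if P = NP.

The main work lies in the necessity proof. It knows nothing about the distribution except that one small automaton avoids the simple strings. We show that this automaton can be used to cut examples into rare pieces, and that a second automaton can extract from these pieces an almost perfectly random instance of a hard problem.

Section 2 gives definitions. Section 3 describes the learning algorithm. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats finite-state and context-free sources, and Section 7 treats efficient substitutes for **m**. Section 8 discusses what remains open.

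## 2. Preliminaries

Let $\Sigma=\{0,1\}$, let $\lambda$ be the null string, and let lg be the logarithm to base 2. For a string $x$ and an interval $I$ of positions, $x_I$ is the corresponding substring. We write $x_{\le i}$ for the prefix of length $i$ and $x_{>i}$ for the rest. An *ensemble* $\mathcal D=(D_n)_{n\ge1}$ consists of a probability distribution $D_n$ on $\Sigma^{\le n}$ for each $n$. No computability is assumed.

### 2.1. Simple strings

A *block* is a pair $(I,w)$, where $I$ is a nonempty interval of $\{1,\dots,n\}$ and $w\in\Sigma^{|I|}$. Its *frequency* is the probability that $x\sim D_n$ satisfies $|x|\ge\max I$ and $x_I=w$. It is *$M$-frequent* if its frequency is at least $1/M$. Every sub-block of an $M$-frequent block is $M$-frequent. A length $\ell$ is $M$-frequent if $D_n(\Sigma^\ell)\ge1/M$.

*Definition 1.* The set $\mathrm{Sim}_n(t,M)$ of *simple strings* consists of the strings of $M$-frequent length that can be cut into at most $t$ blocks, each $M$-frequent.

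At most $nM$ frequent blocks start at any position, so $|\mathrm{Sim}_n(t,M)|\le(nM+1)^t$. Any string of probability at least $1/M$ belongs to $\mathrm{Sim}_n(1,M)$.

*Definition 2.* $\mathcal D$ has *simple witnesses* if there is an integer $c\ge1$ with the following property. For all integers $n\ge1$ and $Q\ge\max(n,2)$, every DFA $F$ with at most $Q$ states and $D_n(L(F))\ge1/Q$ accepts a string of $\mathrm{Sim}_n(c,Q^c)$.

*Definition 3.* $\mathcal D$ is *closed under splicing* if for every $t$ there is a $d$ such that $D_n(x)\ge(nM)^{-d}$ for all $n$, all $M\ge2$ and all $x\in\mathrm{Sim}_n(t,M)$.

Product distributions on $\Sigma^n$ are closed under splicing, since a simple string has probability at least $M^{-t}$. So is **m** conditioned on $\Sigma^{\le n}$. Indeed, by the coding theorem (Li & Vitányi, 1997), a frequent block has Kolmogorov complexity $O(\lg nM)$, and hence a simple string has complexity $O(t\lg nM)$.

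### 2.2. PAC learning of DFA

*Definition 4.* DFA are *learnable under $\mathcal D$* if some algorithm does the following for every target DFA with at most $N$ states. It receives $n,N,\epsilon,\delta$ and labeled examples drawn from $D_n$. In time polynomial in $n,N,1/\epsilon,1/\delta$, it outputs a circuit whose error under $D_n$ is at most $\epsilon$ with probability at least $1-\delta$.

Put $R=\max(2,n,N,\lceil1/\epsilon\rceil)$. DFA are *learnable under $\mathcal D$ with simple examples* if this is possible when, for some constant $b$, the algorithm also receives all strings of $\mathrm{Sim}_n(b,R^b)$ with their labels.

An NFA is an admissible hypothesis, since it converts to a circuit in polynomial time.

### 2.3. Local pseudorandom generators

Let $P:\{0,1\}^k\to\{0,1\}$ be a predicate and let $z\in\{0,1\}^v$ be uniform. Let $G=(e_1,e_2,\dots)$ be a list of independent, uniformly chosen $k$-tuples of distinct indices from $\{1,\dots,v\}$. The generator of Goldreich (2000) outputs the bits $P(z_{e_1}),P(z_{e_2}),\dots$

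**Assumption 1.** *For every integer $s>1$ there are $k$ and $P$ such that the following holds when $G$ has $v^s$ tuples. For all large $v$, every polynomial-size circuit family has advantage at most $1/3$ in distinguishing $G$ with the generator's output from $G$ with independent uniform bits.*

This is the assumption used by Daniely and Vardi (2021), stated here for circuits. See Applebaum and Raykov (2016) for background.

## 3. The crossover algorithm

For $W\subseteq\Sigma^{\le n}$ let
$$\mathrm{Cross}(W)=\{u_{\le i}\,w_{>i}: u,w\in W,\ 0\le i\le\min(|u|,|w|)\}.$$
Let $f$ be the characteristic function of the target language. The algorithm in Figure 1 is a variant of the table methods of Gold (1978) and Angluin (1981). It merges prefixes that have equal rows and does not determinize the result.

```
Algorithm Crossover

Input:  A set W, and the values of f on Cross(W)
Output: An NFA (accepting nothing if W is empty)

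begin
    for i = 0 to n
        P_i = the prefixes of length i of strings in W
        S_i = the suffixes that follow these prefixes in W
        for each p in P_i
            row(p) = ( f(ps) : s in S_i )
            create the state (i, row(p))
    for each i < n and each pa in P_(i+1), where a is a letter
        add a transition on a from (i, row(p)) to (i+1, row(pa))
    make (0, row(λ)) the start state
    make (i, r) accepting if λ is in S_i and r has entry 1 at λ
end
```
*Figure 1.* The crossover algorithm.

**Lemma 1.** *Let the target have at most $N$ states, and let $D$ be a distribution on $\Sigma^{\le n}$. Suppose $W$ meets every language of $D$-probability at least $\eta$ that has a DFA with at most $3nN^2$ states. Then the output of Crossover has error at most $6nN^2\eta$ under $D$.*

**Proof:** Consider three kinds of *test languages*, where $q,q'$ are target states and $a$ is a letter.

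1. For $i<n$, the strings $y$ with $|y|>i$ such that $y_{\le i}$ leads to $q$ and $y_{i+1}=a$.
2. For $i\le n$, the language $\Sigma^i$.
3. For $i\le n$, the strings $y$ with $|y|\ge i$ such that $y_{>i}$ is accepted from exactly one of $q,q'$.

There are at most $6nN^2$ test languages, each with a DFA of at most $3nN^2$ states. Call $x$ *good* if every test language containing $x$ meets $W$. The strings that are not good have total probability at most $6nN^2\eta$. We show that a good string $x$, of length $\ell$, is classified correctly.

Extend the definition of rows to all strings of length $i$. A row then depends only on $i$ and the target state reached. The tests of the first kind provide a run on $x$ through the states $(i,\mathrm{row}(x_{\le i}))$. The test of the second kind gives $\lambda\in S_\ell$. This run therefore accepts exactly when $f(x)=1$, which also settles the case $\ell=0$.

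It remains to show that any accepting run on $x$ implies $f(x)=1$. Suppose strings $\alpha,\beta$ of length $i\le\ell$ have equal rows. The test of the third kind for their two states misses $W$, so it does not contain $x$. Hence
$$f(\alpha x_{>i})=f(\beta x_{>i}).\tag{1}$$
In an accepting run, let the transition on $x_{i+1}$ come from $p_ix_{i+1}\in P_{i+1}$. Then $p_0=\lambda$, and $\mathrm{row}(p_{i-1}x_i)=\mathrm{row}(p_i)$ for $0<i<\ell$. Repeated use of (1) gives
$$f(x)=f(p_1x_{>1})=\dots=f(p_{\ell-1}x_\ell)=1.\qquad\square$$

## 4. Learning DFA under distributions with simple witnesses

**Theorem 1.** *If $\mathcal D$ has simple witnesses, then DFA are learnable under $\mathcal D$ with simple examples. If $\mathcal D$ is also closed under splicing, then DFA are learnable under $\mathcal D$ from random examples alone. In both cases the hypothesis is an NFA.*

**Proof:** Let $c$ be as in Definition 2. Put $Q=R^7$ and $M=Q^c$, so that $Q\ge6nN^2/\epsilon$.

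Draw $m=\lceil32(n^2+1)M^2/\delta\rceil$ examples. For a fixed interval, the variances of the empirical frequencies of its blocks sum to at most $1/m$. The same holds for lengths. By Chebyshev's inequality, with probability at least $1-\delta/2$ all empirical frequencies are correct to within $1/(4M)$.

Keep the blocks and lengths of empirical frequency at least $3/(4M)$. Let $W$ consist of the strings of a kept length that are made of at most $c$ kept blocks. Then
$$\mathrm{Sim}_n(c,M)\subseteq W\subseteq\mathrm{Sim}_n(c,2M),\qquad \mathrm{Cross}(W)\subseteq\mathrm{Sim}_n(2c,2M).$$
By the first inclusion, Lemma 1 applies with $\eta=1/Q$, and Crossover has error at most $\epsilon$. By the last inclusion, the simple examples with $b=7c+1$ contain all the labels it needs.

If $\mathcal D$ is closed under splicing, each of the at most $(2nM+1)^{2c}$ required strings has probability at least $(2nM)^{-d}$. A further sample of polynomial size contains all of them with probability at least $1-\delta/2$. □

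## 5. Hardness of learning DFA without simple witnesses

In the next two lemmas, fix $k\ge1$, $Q\ge\max(n,2)$ and $M\ge8Q^2$. Let $F$ be a DFA with at most $Q$ states such that $D_n(L(F))\ge1/Q$ and $F$ accepts no string of $\mathrm{Sim}_n(2k,M)$.

Let $V$ be the set of strings accepted by $F$ whose length and one-letter blocks are all $M$-frequent. Then
$$D_n(V)\ge\frac1Q-\frac{3n+1}{M}\ge\frac1{2Q}.\tag{2}$$

We want a small automaton to find rare blocks in strings of $V$. It cannot store the frequent blocks, because $M$ will be far larger than $Q$. It can, however, store their effect on $F$.

For $i<j$, say that $(i,q)$ is *joined* to $(j,q')$ if some $M$-frequent block on the interval $(i,j]$ takes $F$ from $q$ to $q'$. Let $x\in V$ have the run $q_0,\dots,q_{|x|}$. Put $i_0=0$. Define the *cut* $i_t$ as the least $j$ with $i_{t-1}<j\le|x|$ such that $(i_{t-1},q_{i_{t-1}})$ is not joined to $(j,q_j)$. Let $B_t(x)$ be the block of $x$ on $(i_{t-1},i_t]$.

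**Lemma 2.** *Every $x\in V$ has at least $k$ cuts, and none of $B_1(x),\dots,B_k(x)$ is $M$-frequent.*

**Proof:** If $B_t(x)$ were frequent, it would join its own endpoints. This proves the second assertion.

Suppose $x$ has only $t<k$ cuts. Consider $r\le t$. By the minimality of $i_r$, the part of $B_r(x)$ before its last letter is either empty or can be replaced by a frequent block on the same interval leading to the same state. The last letter is a frequent block because $x\in V$. The part of $x$ after $i_t$ contains no cut, so it too is empty or can be replaced by one frequent block.

The resulting string has length $|x|$, is accepted by $F$, and consists of at most $2t+1<2k$ frequent blocks. This contradicts the choice of $F$. □

The $k$ blocks may be arbitrarily correlated. The next lemma shows that their individual rarity is enough. It uses the second moment argument of the leftover hash lemma (Impagliazzo, Levin & Luby, 1989). Let $\mu$ be $D_n$ conditioned on $V$.

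**Lemma 3.** *There is a map $H=(H_1,\dots,H_k):V\to\mathbb Z_Q^k$ with the following properties.*

1. *For $x\sim\mu$, the distribution of $H(x)$ is within total variation distance $\sqrt{2kQ^{k+1}/M}$ of uniform.*
2. *For every predicate $P$ on $k$ bits and all $z_1,\dots,z_k:\mathbb Z_Q\to\{0,1\}$, the language*
$$L_z=\{x\in V: P(z_1(H_1(x)),\dots,z_k(H_k(x)))=1\}$$
*has a DFA with at most $2^{k+3}Q^5$ states.*

**Proof:** Choose independent uniform values $h_t(i,a)\in\mathbb Z_Q$ for $t\le k$, $i\le n$ and $a\in\Sigma$. Put
$$H_t(x)=\sum_{i_{t-1}<i\le i_t}h_t(i,x_i).$$
Each $H(x)$ is uniform. Two different blocks are different nonempty sets of pairs $(i,a)$, so one of their sums has a summand that the other lacks. The two sums are therefore independent. It follows that $H(x)$ and $H(x')$ are independent whenever $B_t(x)\ne B_t(x')$ for all $t$.

For independent $x,x'\sim\mu$, Lemma 2 and (2) give
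$$\Pr[B_t(x)=B_t(x')\text{ for some }t]\le2kQ/M.$$
For $e\in\mathbb Z_Q^k$ let $Z_e=\mu(H^{-1}(e))$. Its mean over the choice of $h$ is $Q^{-k}$. Only pairs sharing a block contribute to its variance, and each has covariance at most $Q^{-k}$. Hence $\mathrm{Var}(Z_e)\le Q^{-k}\cdot2kQ/M$, and
$$\mathbb E\sum_e|Z_e-Q^{-k}|\le Q^k\sqrt{Q^{-k}\cdot2kQ/M}=\sqrt{2kQ^{k+1}/M}.$$
Fix $h$ for which the sum is at most this bound. This proves the first property.

The DFA for $L_z$ stores four things:

- the current position and state of $F$, with at most $2Q^2$ values;
- the position and state at the last cut, with at most $2Q^2$ values;
- the running sum for the current block, with $Q$ values;
- the bits $z_t(H_t(x))$ of the completed blocks, with $2^{k+1}-1$ values.

The first two components determine whether a cut occurs. At each of the first $k$ cuts, the automaton appends the new bit and resets the sum. It enters a dead state on an infrequent one-letter block or after position $n$. It accepts if $F$ accepts, the length is frequent, and the $k$ stored bits satisfy $P$. Including the dead state, it has at most $2^{k+3}Q^5$ states. □

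The exponent of $Q$ in this state bound depends on neither $k$ nor $M$. We may therefore choose the generator after seeing the learner's running time.

**Theorem 2.** *Under Assumption 1, if DFA are learnable under $\mathcal D$, even with simple examples, then $\mathcal D$ has simple witnesses.*

**Proof:** Let $\mathcal A$ be a learner with constant $b$. Choose an integer $a\ge1$ such that $\mathcal A$ halts within $R^a$ steps when $\delta=1/50$. Take $k$ and $P$ from Assumption 1 for $s=6a+1$.

Suppose $\mathcal D$ does not have simple witnesses. For every $c$ there are then $n,Q,F$ violating Definition 2. The values of $Q$ tend to infinity with $c$. Indeed, $F$ accepts a string of probability at least $1/(Q2^{Q+1})$, and for bounded $Q$ this string is simple once $c$ is large.

Take $c\ge\max(2k,\,6b,\,k+12a+3)$ large, and put $M=Q^c$ and $m=Q^{6a}$. Lemmas 2 and 3 apply. The distance in Lemma 3 is at most $\sqrt{2k}/(mQ)$, and each $L_z$ has a DFA with at most $Q^6$ states.

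We construct a distinguisher for seed length $v=kQ$. Divide the indices into $k$ groups, each identified with $\mathbb Z_Q$, so that the seed becomes $(z_1,\dots,z_k)$. Retain the tuples whose $t$-th index lies in the $t$-th group for every $t$. Each tuple is retained with probability at least $k^{-k}$. With probability $1-o(1)$ at least $m+1$ are retained, and they are independent and uniform in $\mathbb Z_Q^k$. If there are fewer, output a random bit.

To *convert* a retained tuple $e$ with its bit $y$, draw $x$ from $\mu$ conditioned on $H(x)=e$ and label it $y$. If this event has probability zero, use an arbitrary string. The distinguisher proceeds as follows.

1. Run $\mathcal A$ for at most $m$ steps on $n$, $N=Q^6$, $\epsilon=1/(100Q)$ and $\delta=1/50$. Here $R=Q^6$.
2. Supply the strings of $\mathrm{Sim}_n(b,Q^{6b})$, all labeled 0.
3. On each request for an example, with probability $D_n(V)$ convert an unused tuple. Otherwise draw from $D_n$ conditioned on the complement of $V$ and use label 0.
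4. Convert one more unused tuple. Output 1 if the hypothesis predicts its label. If $\mathcal A$ produced no hypothesis, use the constant 0 as the hypothesis.

If the input bits are uniform, the last label is independent of the prediction. The output is then 1 with probability exactly $1/2$.

Suppose instead that the bits come from a seed $z$. The labels in step 2 are correct for $L_z$, because $F$ rejects all those strings. By Lemma 3, each converted tuple is within distance $\sqrt{2k}/(mQ)$ of an example drawn from $\mu$ and labeled by $L_z$. The whole experiment is therefore within distance $o(1)$ of a legitimate run on the target $L_z$, followed by a test under $\mu$.

By (2), error $1/(100Q)$ under $D_n$ implies error at most $1/50$ under $\mu$. So the output is 1 with probability at least $1-2/50-o(1)$. For large $c$ the advantage exceeds $1/3$.

It remains to implement the distinguisher as a circuit. All its random choices can be made before the input is seen. For each of the $m+1$ possible examples, draw the coin of step 3, one string outside $V$ if needed, and one string for each of the $Q^k$ values of $e$. By averaging, we can fix these choices and all other coins without reducing the advantage. Build them into the circuit, together with the list in step 2.

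The circuit has size polynomial in $Q$, with an exponent depending on $a,b,k$ but not on $c$. Such circuits exist for infinitely many $v$, contradicting Assumption 1. □

**Corollary 1.** *Suppose Assumption 1 holds.*

1. *For every ensemble $\mathcal D$, DFA are learnable under $\mathcal D$ with simple examples if and only if $\mathcal D$ has simple witnesses.*
2. *Let $\mathcal D$ be closed under splicing. Then DFA are learnable under $\mathcal D$ if and only if there is a constant $c$ such that, for all $n$ and $Q\ge\max(n,2)$, every DFA $F$ with at most $Q$ states satisfies*
$$D_n(L(F))\ge1/Q\quad\Longrightarrow\quad\max_{x\in L(F)}D_n(x)\ge Q^{-c}.$$

**Proof:** Combine Theorems 1 and 2. For ensembles closed under splicing, the displayed condition is equivalent to Definition 2. □

Thus, under Assumption 1, if any efficient algorithm learns DFA under an ensemble closed under splicing, then the algorithm of Theorem 1 does.

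## 6. Finite-state and context-free sources

Call $\mathcal D$ *memorizable* if, for all $n$ and $\epsilon$, some set of $\mathrm{poly}(n,1/\epsilon)$ strings has $D_n$-probability at least $1-\epsilon$. In that case the prefix tree acceptor of the positive examples in a polynomial sample is already an accurate hypothesis.

*Definition 5.* $\mathcal D$ is a *context-free source* if for each $n$ there is a grammar in Chomsky normal form, with $\mathrm{poly}(n)$ nonterminals and nonnegative rule weights, that generates $D_n$ as follows. Conditioned on any length $\ell\ge1$ of positive probability, an example is the yield of a derivation tree with $\ell$ leaves, chosen with probability proportional to the product of its rule weights. The distribution of lengths is arbitrary.

This includes product distributions, Markov chains and hidden Markov models with polynomially many states, and probabilistic context-free grammars. The grammar may be ambiguous and may change with $n$.

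Fix $n$ and $Q\ge\max(n,2)$, and let the grammar have $r$ nonterminals. An *item* is a nonterminal together with an interval. A *context* from item $\alpha$ to item $\beta$ is a derivation from $\alpha$ that is complete except for one unexpanded occurrence of $\beta$. It emits a block on each side of $\beta$, either of which may be absent. For each pair $(\alpha,\beta)$ of positive total weight, normalize the weights of its contexts to a probability distribution.

Form a *dictionary* from the blocks emitted with probability at least $1/Q$ for some pair, all their sub-blocks, and all one-letter blocks. It has $K\le2Qr^2n^6+2n$ entries. Let $\rho(w)$ be the least number of entries into which the block or string $w$ can be cut. Passing to a sub-block cannot increase $\rho$.

**Lemma 4.** *For every integer $k\ge1$, a block $w$ with $\rho(w)>10k$ has frequency at most $Q^{-k/4}$.*

**Proof:** Take an optimal cutting of $w$, and mark the first positions of pieces $1,11,\dots,10k+1$. Each of the $k$ gaps between consecutive marks contains nine consecutive pieces. By optimality, the part of $w$ in each gap has $\rho\ge9$.

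Condition on a length large enough to contain $w$. In a derivation tree, the paths from the root to the $k+1$ marked leaves form a tree with $k$ branching nodes. It decomposes into $2k+1$ paths, possibly trivial, which we call *spines*. Each begins at the root or at a child of a branching node. It ends at the next branching node or at the nonterminal above a marked leaf.

Condition further on the top and bottom items of all spines. The derivation is now specified by a free choice of one context for each spine and one terminal rule for each mark. Its weight factors over these choices. Hence the contexts are independent and have the distributions defined above.

The intervals emitted by the spines partition the unmarked positions. The root spine emits nothing inside the gaps, so the gaps are tiled by at most $4k$ intervals. At least $k/2$ gaps are therefore tiled by at most eight intervals each. In every such gap, the part of $w$ on one of these intervals is not in the dictionary.

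A spine emits at most two intervals. Thus, for $w$ to occur, at least $k/4$ different spines must each emit a prescribed block of probability below $1/Q$. The conditional probability is at most $Q^{-k/4}$, and averaging proves the lemma. □

**Theorem 3.** *A context-free source with simple witnesses is memorizable. Consequently, under Assumption 1, DFA are learnable under a context-free source if and only if it is memorizable. The same equivalence holds if the hypothesis must be a DFA.*

**Proof:** Let $Q=\max(2,n,\lceil1/\epsilon\rceil)$. Since the dictionary is closed under sub-blocks, extending each piece greedily gives an optimal cutting. A DFA can thus compute $\rho(x)$ by storing the current entry and a counter bounded by $n$. So the language
$$L_t=\{x\in\Sigma^{\le n}:\rho(x)>t\}$$
has a DFA with at most $Q^e$ states, where the integer constant $e\ge1$ does not depend on $t$.

Let $c$ be as in Definition 2. By Lemma 4, every $Q^{ec}$-frequent block has $\rho\le10(4ec+1)$. For $t=10c(4ec+1)$, the language $L_t$ therefore misses $\mathrm{Sim}_n(c,Q^{ec})$. Definition 2 gives $D_n(L_t)<Q^{-e}\le\epsilon$. At most $(K+1)^t$ strings of $\Sigma^{\le n}$ lie outside $L_t$, and this number is polynomial in $Q$.

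The remaining assertions follow from Theorem 2 and the prefix tree acceptor. □

*Example.* Let the $n$ bits be independent, each equal to 1 with probability $p(n)\le1/2$. Under Assumption 1, DFA are learnable exactly when $p(n)\le n^{-1-\gamma}$ for some $\gamma>0$ and all large $n$.

If this bound holds, the probability of $k$ or more ones is at most $n^{-\gamma k}$, so the source is memorizable. Otherwise $np\ge n^{-o(1)}$ along a subsequence. For each fixed $k$, the strings with between $k$ and $n-k$ ones then have total probability $n^{-o(1)}$, and each has probability at most $1/\binom nk$. So the source is not memorizable.

## 7. Efficient substitutes for the universal distribution

Say that $\mathcal D$ *dominates* $\mathcal D'$ if $D_n(x)\ge D'_n(x)/p(n)$ for some polynomial $p$ and all $n,x$. A hypothesis with error $\epsilon/p(n)$ under $D_n$ then has error at most $\epsilon$ under $D'_n$.

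Call $\mathcal D$ *explicit* if block frequencies can be approximated to within $1/M$ in deterministic time $\mathrm{poly}(n,M)$. For an explicit ensemble and constant $t$, a superset of $\mathrm{Sim}_n(t,M)$ can be listed in time $\mathrm{poly}(n,M)$. To do so, grow blocks letter by letter, estimate frequencies to within $1/(4M)$, and discard blocks with estimates below $3/(4M)$. At most $2M$ blocks survive on each interval, and we list their concatenations.

### 7.1. Dominating the uniform distribution

Let **HS** be the following statement. Given $n$ and $Q\ge\max(n,2)$, one can construct in deterministic time $\mathrm{poly}(Q)$ a set $Y(n,Q)\subseteq\Sigma^n$ that meets the language of every DFA with at most $Q$ states accepting at least a $1/Q$ fraction of $\Sigma^n$.

This is the problem of constructing polynomial-size hitting sets for read-once branching programs. Nisan (1992) achieves size $Q^{O(\lg n)}$. We know of no proof of HS.

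**Theorem 4.** *If HS holds, then DFA are learnable under some explicit ensemble that dominates the uniform distribution on $\Sigma^n$. Under Assumption 1, the converse holds.*

**Proof:** Assume HS. Let $D_n$ give weight $1/2$ to the uniform distribution. For each $j\ge1$, let it give weight $2^{-j-1}$ to the uniform distribution on $C_j=\mathrm{Cross}(Y(n,2^jn))$. Truncating this sum shows that $\mathcal D$ is explicit.

The learner takes the least $j$ with $2^j\ge12N^2/\epsilon$. With probability at least $1-\delta$, a polynomial sample contains all of $C_1,\dots,C_j$. The learner runs Crossover on $Y(n,2^jn)$ and overrides the result on sampled strings by their labels. By Lemma 1, the error on the uniform component is at most $\epsilon/2$. There is no error on $C_1,\dots,C_j$, and the remaining components have weight below $\epsilon/2$.

Conversely, suppose $\mathcal D$ is as stated. By Theorem 2 it has simple witnesses. Restrict a DFA as in HS to strings of length $n$. The result has at most $Q'$ states and $D_n$-probability at least $1/Q'$, for a fixed polynomial $Q'$ in $Q$. It therefore accepts a member of $\mathrm{Sim}_n(c,(Q')^c)$. List a superset of this set and keep the strings of length $n$. □

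Hoza and Zuckerman (2020) construct hitting sets of size $\mathrm{poly}(w/\eta)$ for read-once branching programs of width $w$, length polylogarithmic in $w$, and acceptance probability at least $\eta$. We may use these in the first half of the proof, with strings of length $\min(n,\lceil\lg^2 2n\rceil)$. This gives, unconditionally, an explicit ensemble that is not memorizable and under which DFA are learnable. Theorem 3 therefore does not extend to all explicit ensembles.

### 7.2. Dominating all samplable distributions

Call an ensemble *universal* if it dominates every polynomial-time samplable ensemble. Let $\mathrm E=\mathrm{DTIME}(2^{O(n)})$. We say that E *requires exponential-size circuits* (or *branching programs*) if some language in E requires size $2^{\gamma n}$, for a fixed $\gamma>0$ and all large $n$.

Impagliazzo and Wigderson (1997) proved the following consequence of the circuit hypothesis. For each $S$, one can compute in time $\mathrm{poly}(S)$ a list of $S$-bit strings on which the acceptance rate of every circuit of size at most $S$ is within $1/S$ of its acceptance probability.

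Define an ensemble $\mathbf u$ in the manner of Levin (1984) and Schmidhuber (2002). Choose a probabilistic program $\pi$ with probability $2^{-2|\pi|-1}$ and an integer $j\ge1$ with probability $7\cdot8^{-j}$. Run $\pi$ on $1^n$ for $2^j$ steps. Return its output if it halts with a string in $\Sigma^{\le n}$, and return $\lambda$ otherwise.

**Lemma 5.** *The ensemble $\mathbf u$ is samplable in expected polynomial time, universal, and closed under splicing.*

**Proof:** A standard simulation costs $\mathrm{poly}(n,|\pi|)\,4^j$ steps, so the expected time is at most a polynomial $p(n)$. If a fixed program on input $1^n$ outputs $x\in\Sigma^{\le n}$ within $T$ steps with probability $\gamma$, then
$$\mathbf u_n(x)=\Omega(\gamma T^{-3}).\tag{3}$$
This proves universality.

For closure, fix $t$ and consider the following program. It draws $t+1$ samples from $\mathbf u_n$ and guesses $t$ cut positions. It assembles a string whose $i$-th piece comes from the $i$-th sample and whose length is that of the last sample. Empty pieces are allowed.

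A draw takes more than $2Mp(n)$ steps with probability at most $1/(2M)$. So the program outputs any given member of $\mathrm{Sim}_n(t,M)$ within $\mathrm{poly}(n,M)$ steps with probability at least $(2M)^{-t-1}(2n+2)^{-t}$. Now apply (3). □

The first part of the next theorem uses derandomization to obtain short descriptions, as Antunes and Fortnow (2009) did for samplable distributions. The second part uses the input repetition of Pitt and Warmuth (1988), with added consistency checks.

**Theorem 5.**

1. *If E requires exponential-size circuits, then $\mathbf u$ is explicit and DFA are learnable under $\mathbf u$.*
2. *Under Assumption 1, if DFA are learnable under any explicit universal ensemble, then E requires exponential-size branching programs.*

**Proof:** For the first part, let $F$ have at most $Q$ states and $\mathbf u_n$-probability at least $1/Q$. Consider the circuit that runs the sampler for $2Qp(n)$ steps on given random bits and accepts if the sampler has produced a string of $L(F)$. It accepts with probability at least $1/(2Q)$. Its size is at most $S$, where $S\ge4Q$ is a fixed polynomial in $Q$. Some entry of the Impagliazzo–Wigderson list therefore makes the sampler produce a string $x\in L(F)$.

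One fixed program guesses $Q$, computes the list, and runs the truncated sampler on a random entry. It outputs $x$ in time $\mathrm{poly}(Q)$ with probability $1/\mathrm{poly}(Q)$. By (3), $\mathbf u_n(x)\ge1/\mathrm{poly}(Q)$. Thus $\mathbf u$ has simple witnesses, and Lemma 5 and Theorem 1 give learnability. The same lists, applied to the truncated sampler, approximate block frequencies. Hence $\mathbf u$ is explicit.

For the second part, let $\mathcal D$ be such an ensemble. By Theorem 2 it has simple witnesses. For $n=\ell^3$ it dominates the distribution of $\ell^2$ copies of a uniform $y\in\Sigma^\ell$. View any string of length $n$ as words $y_1,\dots,y_{\ell^2}$ of length $\ell$, grouped into $\ell$ rounds of $\ell$ words.

Let $B$ be a branching program with at most $\ell$ nodes that accepts at least half of $\Sigma^\ell$. Given vectors $r_j\in\Sigma^\ell$, construct a DFA that accepts a string of length $n$ if two conditions hold.

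- For each $j<\ell^2$, we have $\langle r_j,y_j\rangle=\langle r_j,y_{j+1}\rangle$ modulo 2.
- In every round, $B$ accepts when each of its steps reads the required variable from the next word of that round.

This DFA has $O(n\ell)$ states. It accepts $y^{\ell^2}$ whenever $B$ accepts $y$, so it has $D_n$-probability at least $1/\mathrm{poly}(\ell)$. It therefore accepts a member of a list $T$ that is computable in time $\mathrm{poly}(\ell)$ and depends on neither $B$ nor the vectors $r_j$.

A string with $y_j\ne y_{j+1}$ for at least $\ell$ values of $j$ passes random checks with probability at most $2^{-\ell}$. For large $\ell$ we have $|T|<2^\ell$, so we can choose the vectors to reject all such members of $T$. The accepted member then has a round whose words are all equal, and $B$ accepts that word.

The set $Y_\ell$ of words occurring in $T$ thus contains an accepted input of every such $B$. It has size at most $\ell^d$ for a constant $d$.

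The last step is standard. For a large input length $m$, put $\ell=\lfloor2^{(m-1)/d}\rfloor$. For $z\in\Sigma^m$, let $g(z)=1$ if $z$ is not a prefix of a member of $Y_\ell$. Then $g\in\mathrm E$. Viewed as a function of $\ell$ variables, $g$ accepts at least half of its inputs and no member of $Y_\ell$. Every branching program for it must therefore have more than $\ell=2^{\Omega(m)}$ nodes. □

## 8. Discussion

Assuming local pseudorandom generators, simple examples make DFA learnable exactly when no small automaton of noticeable probability can avoid them all. Hidden Markov and context-free sources of polynomial size meet this requirement only when they can be memorized. An explicit source that dominates the uniform distribution and meets it must supply a hitting set for automata. This ties the search for an efficient substitute for **m** to derandomization.

Three questions remain. First, for ensembles not closed under splicing, we have shown that simple witnesses are necessary for learning from random examples alone, but we do not claim that they are sufficient. Second, Theorem 1 produces an NFA, and we have characterized learning with DFA hypotheses only for context-free sources. Third, Theorem 5 leaves a gap between lower bounds for circuits and for branching programs.
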